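\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ang}{ang}

\title{A Short Proof of the Binary Embedding Bounds for Arbitrary Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oymak and Recht proved that the signs of $m$ Gaussian measurements embed a subset $K$ of the sphere in the Hamming cube with distortion $\delta$ once $m\gtrsim\delta^{-4}\log(1/\delta)\,\omega^2(K)$, and that $m\gtrsim\delta^{-2}\omega^2(K)$ is enough for subspaces. Here $\omega(K)$ is the Gaussian width. We give a short proof of both statements. The contraction principle bounds the distortion of all pairs by the largest sum of signs at a single point. A second use of the same principle settles arbitrary sets, without a net and without the logarithm. One moment estimate and a telescoping sum settle subspaces. The reduction also gives the refined and local bounds of Oymak and Recht, and shows that $m\gtrsim\delta^{-3}\omega^2(K)$ suffices for every set, which matches a known lower bound.
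\end{abstract}

\section{Introduction}
A binary embedding stores a unit vector $x\in\R^n$ as the string of signs $\sgn(Ax)$, where $A\in\R^{m\times n}$. Let $d_A(x,y)$ be the fraction of positions in which the strings of $x$ and $y$ differ, and let $\ang(x,y)=\pi^{-1}\arccos\ip{x}{y}$. If $A$ has independent standard normal entries, then $\E d_A(x,y)=\ang(x,y)$ by rotation invariance. Given a subset $K$ of the sphere, the question is how many rows guarantee
\begin{equation}\label{goal}
\Delta(K):=\sup_{x,y\in K}|d_A(x,y)-\ang(x,y)|\le\delta .
\end{equation}
The answer is expressed through the Gaussian width $\omega(K)=\E\sup_{x\in K}\ip{g}{x}$, where $g\sim\Nn(0,I_n)$.

\medskip
\noindent{\bf Bounds for arbitrary sets:} Plan and Vershynin \cite{PV} obtained \eqref{goal} with dependence $\delta^{-6}$ on the distortion, and Oymak and Recht \cite{OR} lowered this to $\delta^{-4}\log(1/\delta)$. Dirksen, Mendelson and Stollenwerk \cite{DMS} gave a streamlined argument of the same type for shifted hyperplanes. These proofs take a union bound over the pairs of a net and then count the signs that can change on leaving the net. The count needs one uniform estimate for the small entries of $Ax$ on the net and another for the large entries of $A(x-y)$ for nearby $x,y$. Sudakov's minoration then converts the size of the net into a width. Our proof of this case uses none of these steps. It consists of two applications of symmetrization and contraction, and the bounded differences inequality.

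\medskip
\noindent{\bf Bounds for subspaces:} The rate $\delta^{-2}d$ for a $d$-dimensional subspace is proved in \cite{OR} by a chaining argument over quadruples of points, combined with the count of sign changes. The shortest alternative we know is the VC argument that Bilyk and Lacey \cite{BL} gave for sparse vectors. It invokes the sharp uniform deviation theorem for VC classes, which rests on the Sauer--Shelah lemma, a packing bound for empirical measures, and chaining. Our proof keeps one telescoping sum over Euclidean nets. It needs no combinatorics and has no remainder term to estimate.

\medskip
\noindent{\bf Sharp dependence on the distortion:} Dirksen and Strachan \cite{DS} constructed sets for which order $\delta^{-3}\omega^2(K)$ Gaussian rows are necessary. We show that this many rows suffice for every set. We have not found this upper bound in the literature. Bilyk and Lacey \cite{BL} reach the same rate for a different map, which first rounds $x$ to a net.

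\medskip
\noindent{\bf Sources of the ideas:} The tools are classical, and the contribution is the way they are combined. Plan and Vershynin \cite{PV} softened the Hamming distance, and used contraction for the linear embedding into $\ell_1$. Removing an absolute value by contraction is a standard step for Rademacher averages \cite{BaM}, and Section~\ref{sec:arb} is the ramp argument behind margin bounds in learning theory \cite{KP}. Section~\ref{sec:struct} uses Dudley's chaining \cite{Dudley} and Schechtman's device of splitting an increment along $x+y$ and $x-y$ \cite{Sch}. Lemma~\ref{lem:gordon} is a form of Gordon's inequality \cite{Gordon}, proved by the usual interpolation. Uniform deviations of one-dimensional Gaussian marginals, to which we reduce the problem, were studied by Bartl and Mendelson \cite{BM} through Talagrand's $\gamma_1$ functional, and for the whole sphere by Montanari and Zhou \cite{MZ} in Wasserstein distance.

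\section{Main results on binary embedding}
Throughout, $K$ is a nonempty subset of the unit sphere $\Sc^{n-1}$ and $A$ has independent rows $a_1,\dots,a_m\sim\Nn(0,I_n)$. We write $a$ for a generic row and $\|\cdot\|$ for the Euclidean norm, and we set $\sgn(0)=1$. Suprema over a set are taken over its closure. This leaves $\omega$ unchanged, can only increase $\Delta$, and makes every supremum below a Borel function of $A$.

\begin{definition}[$\delta$-binary embedding]
The matrix $A$ is a $\delta$-binary embedding of $K$ if \eqref{goal} holds.
\end{definition}

The following is the main theorem of Oymak and Recht \cite[Theorem 2.2]{OR}, with the factor $\log(1/\delta)$ removed from its second statement.\footnote{That factor has to be read as bounded below by a constant. Otherwise $\delta$ close to $1$ would allow $m=1$ for the circle, where $\Delta=1$. In \cite[Section 6]{OR} the logarithm is removed for a different map, built from a product of two Gaussian matrices.}

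\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $c_1=2^{20}$. In each of the following cases, $A$ is a $\delta$-binary embedding of $K$ with probability at least $1-\exp(-\delta^2m/2)$.
\begin{itemize}
\item {\bf $K$ is the unit sphere of a subspace:} $m\ge c_1\delta^{-2}\omega^2(K)$.
\item {\bf $K$ is arbitrary:} $m\ge c_1\delta^{-4}\omega^2(K)$.
\end{itemize}
\end{theorem}

The refined bounds involve two more quantities.
\begin{itemize}
\item {\bf Covering number:} $N_\eps$ is the least size of an $\eps$-net, that is, of a subset of $K$ whose closed $\eps$-neighborhood contains $K$.
\item {\bf Local set:} $K_\eps=\{x-y:\ x,y\in K,\ \|x-y\|\le\eps\}$.
\end{itemize}

\begin{theorem}\label{thm:refined}
There are absolute constants $C,c>0$ such that the following hold for all $0<\delta<1$ and $\eps>0$.
\begin{itemize}
\item {\bf Global bound:} If $m\ge C\max\{\delta^{-2}\log N_\eps,\ \delta^{-3}\omega^2(K_\eps)\}$, then $A$ is a $\delta$-binary embedding of $K$ with probability at least $1-\exp(-\delta^2m/2)$.
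\item {\bf Local bound:} If $\eps\le\delta/90$ and $m\ge C\max\{\delta^{-1}\log N_\eps,\ \delta^{-3}\omega^2(K_\eps)\}$, then with probability at least $1-\exp(-c\delta m)$ all $x,y\in K$ satisfy
\begin{equation}\label{local}
\tfrac12\ang(x,y)-\tfrac{\delta}{10}\le d_A(x,y)\le2\ang(x,y)+\tfrac{\delta}{10}.
\end{equation}
\end{itemize}
\end{theorem}

\noindent{\bf Choice of the scale:} Taking $\eps$ to be a small multiple of $\delta/\sqrt{\log(1/\delta)}$ gives \cite[Theorem 2.5]{OR}, with its local half in the form spelled out in \cite[Theorem 5.1]{OR}. Taking $\eps=2$ gives $N_\eps=1$ and $\omega(K_\eps)=2\omega(K)$, so $m\ge4C\delta^{-3}\omega^2(K)$ rows suffice for every set.

\medskip
Sections~\ref{sec:proofs} and~\ref{sec:struct} contain the whole proof of Theorem~\ref{thm:main}, for arbitrary sets and for subspaces respectively. Sections~\ref{sec:sharp} and~\ref{sec:local} are needed only for Theorem~\ref{thm:refined}.

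\section{Main proofs}\label{sec:proofs}

\subsection{Preliminary results}
We use three textbook facts.

\medskip
\noindent{\bf Symmetrization and contraction} \cite[Lemmas 26.2 and 26.9]{SB}. Let $f$ range over a class of functions with an integrable envelope, let $\psi:\R\to\R$ be $L$-Lipschitz, and let $\sigma_1,\dots,\sigma_m$ be uniform random signs, independent of each other and of $A$. Then
\begin{equation}\label{contraction}
\E\sup_f\sum_{i=1}^m\big[\psi(f(a_i))-\E\psi(f(a_i))\big]\le2L\,\E\sup_f\sum_{i=1}^m\sigma_if(a_i).
\end{equation}

\noindent{\bf Maximum of finitely many variables.} If $\lambda>0$ and $\E e^{\lambda Z_j}\le e^v$ for $1\le j\le N$, then by Jensen's inequality
\begin{equation}\label{max}
\E\max_jZ_j\le(v+\log N)/\lambda .
\end{equation}

\noindent{\bf Bounded differences} \cite[Section 6.1]{BLM}. If replacing one row of $A$ changes $Z=Z(A)$ by at most $b$, then for $\lambda,s>0$
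\begin{equation}\label{bd}
\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2mb^2/8},\qquad\Pro(Z\ge\E Z+s)\le e^{-2s^2/(mb^2)}.
\end{equation}
This applies to $\Delta(K)$ with $b=1/m$. Hence
\begin{equation}\label{mean}
\E\Delta(K)\le\delta/2\quad\Longrightarrow\quad\Pro(\Delta(K)>\delta)\le e^{-\delta^2m/2},
\end{equation}
and only the expectation of $\Delta(K)$ has to be bounded.

\subsection{From pairs to single points}
Define
\[
S(z)=\sum_{i=1}^m\sgn(z_i)\quad(z\in\R^m),\qquad R(K)=\E\sup_{x\in K}S(Ax).
\]

\begin{lemma}\label{lem:reduce}
$\E\Delta(K)\le4R(K)/m$.
\end{lemma}
\begin{proof}
Let $f_{x,y}(a)=\frac12(\sgn\ip{a}{x}-\sgn\ip{a}{y})$, so that $m\,d_A(x,y)=\sum_i|f_{x,y}(a_i)|$. For either choice of sign, \eqref{contraction} with $\psi=\pm|\cdot|$ gives
\[
m\,\E\sup_{x,y\in K}\pm\big(d_A(x,y)-\ang(x,y)\big)\le2\E\sup_{x,y\in K}\sum_i\sigma_if_{x,y}(a_i)=2\E\sup_{x\in K}\sum_i\sigma_i\sgn\ip{a_i}{x}\le2R(K).
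\]
The last step holds because $\sigma_i\sgn\ip{a_i}{x}\le\sgn\ip{\sigma_ia_i}{x}$ and $(\sigma_ia_i)_i$ has the law of $(a_i)_i$. The two suprema on the left are nonnegative (take $x=y$), so $\Delta(K)$ is at most their sum.
\end{proof}

We need only an upper bound on $R(K)$, so the sign may be replaced by any larger function. For $t>0$ let
\[
\phi(s)=\frac1t\int_0^t\sgn(s+\tau)\,d\tau,\qquad Y_x=\sum_{i=1}^m\phi(\ip{a_i}{x}).
\]
The ramp $\phi$ rises linearly from $-1$ to $1$ on $[-t,0]$. It is $(2/t)$-Lipschitz and $\phi\ge\sgn$. For $\gamma\sim\Nn(0,1)$ and $\tau\ge0$ we have $\E\sgn(\gamma+\tau)=\Pro(|\gamma|\le\tau)\le\tau$. Therefore
\begin{equation}\label{ramp}
R(K)\le\E\sup_{x\in K}Y_x,\qquad\E Y_x\le mt\quad\text{for every unit vector }x.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}: arbitrary sets}\label{sec:arb}
Apply \eqref{contraction} again, now to the linear functions $\ip{\cdot}{x}$ and $\psi=\phi$. Since $\sum_i\sigma_ia_i\sim\Nn(0,mI_n)$, \eqref{ramp} gives
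\[
R(K)\le mt+\frac4t\,\E\sup_{x\in K}\Big\langle\sum_i\sigma_ia_i,\,x\Big\rangle=mt+\frac{4\sqrt m\,\omega(K)}{t}.
\]
Optimizing over $t$ and using Lemma~\ref{lem:reduce}, we get $\E\Delta(K)\le16\,(\omega^2(K)/m)^{1/4}$. This is at most $\delta/2$ when $m\ge2^{20}\delta^{-4}\omega^2(K)$, and \eqref{mean} finishes the proof.\qed

\section{Optimal embedding of subspaces and structured sets}\label{sec:struct}
The only property of a subspace that we use is the size of its nets.

\begin{theorem}\label{thm:struct}
Suppose $D>0$ and $\log N_\eps\le D\log(3/\eps)$ for all $0<\eps<1$. Then $\E\Delta(K)\le132\sqrt{D/m}$.
\end{theorem}

With \eqref{mean}, this also proves \cite[Theorem 2.6]{OR}, without its hypothesis on $\omega(K_\eps)$. The proof rests on the following estimate for the increments of $Y$, which holds at every scale.

\begin{lemma}\label{lem:incr}
If $r>0$ and $x,y$ are unit vectors with $\|x-y\|\le r$, then $\E\exp\big(t(Y_x-Y_y)/\sqrt r\big)\le\exp(2mt^2)$.
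\end{lemma}
\begin{proof}
The Gaussian variables $U=\ip{a}{x+y}/2$ and $V=\ip{a}{x-y}/2$ are independent, because $x+y\perp x-y$. The increment $Y_x-Y_y$ is a sum of $m$ independent copies of $\xi=\phi(U+V)-\phi(U-V)$. This variable is odd in $V$, hence symmetric. So it suffices to show $\E\cosh(\lambda\xi)\le e^{2t^2}$ for $\lambda=t/\sqrt r$.

If $r\le t^2$, the Lipschitz bound gives $|\lambda\xi|\le2|\ip{a}{x-y}|/\sqrt r$. Hence $\E\cosh(\lambda\xi)\le e^{2r}\le e^{2t^2}$.

If $r>t^2$, then $|\lambda\xi|\le2$, and so $\cosh(\lambda\xi)\le1+\lambda^2\xi^2$. The signs of $U+\tau\pm V$ differ only if $|U+\tau|\le|V|$. By the definition of $\phi$ and Jensen's inequality,
\[
\E\xi^2\le\frac4t\int_0^t\Pro(|U+\tau|\le|V|)\,d\tau\le4\,\Pro(|U|\le|V|)=4\ang(x,y)\le2r .
\]
The second inequality holds because, among intervals of a given length, the centered one has the largest probability under the law of $U$. Thus $\E\cosh(\lambda\xi)\le1+2t^2\le e^{2t^2}$.
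\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:struct}]
Take $t=\sqrt{D/m}$. Let $T_0$ consist of one point of $K$. For $k\ge1$ let $T_k$ be a smallest $4^{-k}$-net, so that $\log|T_k|\le3kD$. Each $x\in T_k$ lies within $r=4^{2-k}$ of some $p(x)\in T_{k-1}$. Lemma~\ref{lem:incr} and \eqref{max} give
\[
\E\max_{x\in T_k}Y_x-\E\max_{x\in T_{k-1}}Y_x\le\E\max_{x\in T_k}(Y_x-Y_{p(x)})\le2^{2-k}(2+3k)\sqrt{mD}.
\]
Sum over $k\ge1$. The process $Y$ is bounded and continuous in $x$, so $\E\max_{T_k}Y_x\to\E\sup_KY_x$. By \eqref{ramp} we obtain $R(K)\le mt+32\sqrt{mD}=33\sqrt{mD}$, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: subspaces}
Let the subspace have dimension $d$. Comparing volumes gives the usual bound $N_\eps\le(3/\eps)^d$ for $\eps<1$. For $g\sim\Nn(0,I_d)$ we have $\omega(K)=\E\|g\|\ge\E\|g\|_{\ell_1}/\sqrt d=\sqrt{2d/\pi}$. So Theorem~\ref{thm:struct} applies with $D=2\omega^2(K)$. It gives $\E\Delta(K)\le\delta/2$ when $m\ge2^{20}\delta^{-2}\omega^2(K)$, and \eqref{mean} finishes the proof.\qed

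\section{Sharp embedding of arbitrary sets}\label{sec:sharp}
The exponent $4$ drops to $3$ if we regularize $S$ as a function on $\R^m$ rather than one coordinate at a time.

\begin{theorem}\label{thm:sharp}
Every $K$ satisfies $R(K)\le41\,(m\,\omega(K))^{2/3}$. Consequently $\E\Delta(K)\le164\,(\omega^2(K)/m)^{1/3}$.
\end{theorem}

The second use of contraction is replaced by the following comparison.

\begin{lemma}\label{lem:gordon}
If $F:\R^m\to\R$ is $L$-Lipschitz and $g\sim\Nn(0,I_m)$, then $\E\sup_{x\in K}F(Ax)\le\E F(g)+L\,\omega(K)$.
\end{lemma}
\begin{proof}
Recall the Gaussian interpolation formula \cite[Section 7.2]{V}. If $X,X'$ are independent centered Gaussian vectors with covariances $\Sigma,\Sigma'$, and $H$ is smooth with bounded first and second derivatives, then
\[
\E H(X)-\E H(X')=\frac12\int_0^1\E\big\langle\Sigma-\Sigma',\ \nabla^2H(\sqrt\theta X+\sqrt{1-\theta}X')\big\rangle\,d\theta .
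\]
By approximation we may assume that $K$ is finite. After convolution with a narrow Gaussian, we may also assume that $F$ is smooth with bounded second derivatives. Let $\gamma\sim\Nn(0,1)$, $h\sim\Nn(0,I_n)$, $g$ and $A$ be independent. For $\beta>0$ put
\[
X=(Ax,\gamma)_{x\in K},\qquad X'=(g,\ip{h}{x})_{x\in K},\qquad H\big((z_x,s_x)_{x\in K}\big)=\frac1\beta\log\sum_{x\in K}e^{\beta(F(z_x)+Ls_x)}.
\]
The $(x,y)$ block of $\Sigma-\Sigma'$ is $(1-\ip{x}{y})\operatorname{diag}(-I_m,1)$, which vanishes for $x=y$. For $x\ne y$, the corresponding block of $\nabla^2H$ is $-\beta p_xp_yv_xv_y^T$. Here $v_x=(\nabla F(z_x),L)$, and $p_x$ is the $x$-th term of the sum in $H$ divided by the whole sum. The inner product of the two blocks is
\[
-\beta p_xp_y\,(1-\ip{x}{y})\,\big(L^2-\ip{\nabla F(z_x)}{\nabla F(z_y)}\big)\le0 .
\]
Hence $\E H(X)\le\E H(X')$, and the claim follows as $\beta\to\infty$.
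\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
Write $\omega=\omega(K)$ and $s=(m\omega)^{2/3}$. Suppose first that $m\omega\ge1/3$. Set $L=30m/\sqrt s$ and
\[
F(z)=\sup_{w\in\R^m}\big\{S(w)-L\|w-z\|\big\}.
\]
This function is $L$-Lipschitz and $F\ge S$. Lemma~\ref{lem:gordon} therefore gives $R(K)\le\E F(g)+30s$.

Changing the signs of $z$ on an index set $I$ requires a move of length at least $\|z_I\|$, and it raises $S$ by at most $2|I|$. Hence
\[
F(g)\le S(g)+\max_{I\subset\{1,\dots,m\}}\big(2|I|-L\|g_I\|\big).
\]
A set of size $k$ gives a positive term only if $\|g_I\|_{\ell_1}\le2k^{3/2}/L$. The density of $|g_i|$ is at most $1$, so $\Pro(\|g_I\|_{\ell_1}\le\rho)\le\rho^k/k!$. For $k>s$, the probability that some set of size $k$ gives a positive term is thus at most
\[
\binom mk\frac{(2k^{3/2}/L)^k}{k!}\le\Big(\frac{2e^2m}{L\sqrt k}\Big)^k\le2^{-k}.
\]
Since $\E S(g)=0$, we get $\E F(g)\le2s+\sum_{k\ge1}2k\,2^{-k}=2s+4$. So $R(K)\le32s+4\le41s$.

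It remains to treat very small sets, those with $m\omega<1/3$. Fix $u\in K$. Every $x\in K$ satisfies
\[
\|x-u\|/\sqrt{2\pi}=\E\max\{\ip{a}{x},\ip{a}{u}\}\le\omega<1/3,
\]
so $\ip{x}{u}\ge1/2$. Write $a=\gamma u+a'$ with $a'\perp u$, and let $M=\sup_{x\in K}\ip{a'}{x}\ge0$. Then $M$ is independent of $\gamma$, and $\E M\le\omega$ by Jensen's inequality. We can have $\sup_x\sgn\ip{a}{x}>\sgn\gamma$ only if $-2M\le\gamma<0$. This event has probability at most $2\E M/\sqrt{2\pi}\le\omega$. Summing over the rows gives $R(K)\le2m\omega\le2s$.

The bound on $\E\Delta(K)$ follows from Lemma~\ref{lem:reduce}.\qed

\subsection{Proof of Theorem \ref{thm:refined}: global bound}\label{sec:global}
Let $u_1,\dots,u_{N_\eps}$ be an $\eps$-net, and let $B_j=\{x\in K:\|x-u_j\|\le\eps\}$. Since $B_j-u_j\subset K_\eps$, we have $\omega(B_j)\le\omega(K_\eps)$. The variable $\sup_{x\in B_j}S(Ax)$ has mean $R(B_j)$ and satisfies \eqref{bd} with $b=2$. Apply \eqref{max} to these variables after centering, and optimize over $\lambda$. This gives
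\[
R(K)\le\max_jR(B_j)+\sqrt{2m\log N_\eps}.
\]
By Lemma~\ref{lem:reduce} and Theorem~\ref{thm:sharp},
\[
\E\Delta(K)\le164\Big(\frac{\omega^2(K_\eps)}{m}\Big)^{1/3}+6\Big(\frac{\log N_\eps}{m}\Big)^{1/2}.
\]
For $C$ large enough this is at most $\delta/2$, and \eqref{mean} applies.\qed

\section{Local properties of the embedding}\label{sec:local}
For the local bound we need a tail estimate that improves when the mean is small. Let $W=\sup_f\sum_if(a_i)$, where the functions $f$ take values in $\{0,1\}$. The inequality for self-bounding functions \cite[Theorem 6.12]{BLM} states that $\log\E e^{\lambda W}\le(e^\lambda-1)\E W$ for all real $\lambda$. Markov's inequality with $\lambda=\pm1$ gives, for $s>0$,
\begin{equation}\label{self}
\Pro(W\ge2\E W+s)\le e^{-s},\qquad\Pro(W\le\tfrac12\E W-s)\le e^{-s}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:refined}: local bound]
Let $\eta=\delta/90$, and keep $u_j$ and $B_j$ from Section~\ref{sec:global}. For $C$ large enough, Theorem~\ref{thm:sharp} gives
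\[
\E\sup_{x\in B_j}d_A(x,u_j)\le\eps/2+\E\Delta(B_j)\le\eta .
\]
Apply \eqref{self} with $s=\eta m$ to $m$ times each of these suprema, and to each $m\,d_A(u_j,u_l)$ with $j<l$. Outside an event of probability at most $N_\eps^2e^{-\eta m}\le e^{-\eta m/2}$, all $j,l$ satisfy
\[
\sup_{x\in B_j}d_A(x,u_j)\le3\eta,\qquad\tfrac12\ang(u_j,u_l)-\eta\le d_A(u_j,u_l)\le2\ang(u_j,u_l)+\eta .
\]
Let $x\in B_j$ and $y\in B_l$. By the triangle inequality, replacing $(u_j,u_l)$ with $(x,y)$ changes $d_A$ by at most $6\eta$ and $\ang$ by at most $\eta$. Since $9\eta=\delta/10$, this proves \eqref{local}.
\end{proof}

Finally, take $\eps=\delta/90$. For an arbitrary set, $\omega(K_\eps)\le2\omega(K)$, and $\log N_\eps\lesssim\eps^{-2}\omega^2(K)$ by Sudakov's minoration \cite[Section 7.4]{V}. So \eqref{local} holds, with the stated probability, once $m\gtrsim\delta^{-3}\omega^2(K)$. For a $d$-dimensional subspace, $\omega(K_\eps)\le\eps\sqrt d$ and $\log N_\eps\le d\log(3/\eps)$, so $m\gtrsim\delta^{-1}d\log(2/\delta)$ suffices. This recovers \cite[Theorem 2.4]{OR}.

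\end{document}
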